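# No-Regret Defenses Against All Sublinear Attacks on Stochastic Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

A strong adversary sees the arm chosen by a bandit learner and then alters its reward. Such an adversary is commonly held to force linear regret on any learner at sublinear cost. I show that this fails when one attack runs indefinitely and its cost is sublinear along the run. A simple randomized learner, which knows neither the horizon nor the budget, has sublinear expected regret against all such attacks. Against every sublinear budget its regret is eventually at most $\varepsilon T/\lambda(T)$, where $\lambda(T)=\ln T\cdot\ln\ln T\cdot\ln\ln\ln T\cdots$, and no learner attains $o(T/\lambda(T))$. When the growth rate of the budget is known, I give two necessary and sufficient conditions. One determines the attainable regret, and the other the cost of hijacking the best learner. Finally, a black-box reduction shows that sublinear corruption does not destroy learnability in general environments, including contextual bandits and communicating MDPs.

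## 1 INTRODUCTION

In a stochastic bandit problem, a learner repeatedly pulls one of $K$ arms and sees only that arm's reward. A good learner soon stops pulling arms that look bad, so a little tampering can make a good arm look bad for a long time. Jun et al. (2018) used this to hijack UCB and $\varepsilon$-greedy at cost $O(\log T)$. Zuo (2024) lowered the cost against UCB and Thompson sampling to about $\sqrt{\log T}$. In both works a single attack runs indefinitely, and its cost bound holds at all horizons simultaneously.

The outlook for the learner has seemed poor. An adversary can imitate an instance in which the best arm is bad, and pays about as much as the learner's regret on that instance. Zuo (2024) concluded that sublinear regret is out of reach and turned to the competitive ratio. He gave learners with ratio $1-\varepsilon$ against every sublinear budget, argued that $\varepsilon$ cannot be removed, and asked whether a better benchmark exists.

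This work shows that regret is such a benchmark. The imitation argument bounds the cost of the attack at each fixed time, on average. A learner can keep this average small and still make the attack very expensive at rare, random times. A sublinear adversary must let the truth through at those times, and the learner can rely on what it sees for exponentially long.

### 1.1 Contributions

Unless stated otherwise, learners do not know the horizon.

- Section 2 sets up the problem.
- Section 3 gives a learner whose expected competitive ratio tends to exactly 1 against every sublinear adversary. Against every sublinear budget, its expected regret is eventually at most $\varepsilon T/\lambda(T)$.
- Section 4 shows that this rate is optimal. A learner with unattacked regret $o(T/\lambda(T))$ can be forced to suffer regret $T/\ln^{(j)}T$ for every iterated logarithm $\ln^{(j)}$.
- Section 5 treats a budget $c(t)$ of known growth. It characterizes the attainable regret, which is $\Theta(T^b/\lambda(T))$ for $c(t)=t^b$. It also shows that a learner with unattacked regret $O(R)$ can resist hijacking exactly when $\int dR/c=\infty$. In particular, logarithmic regret is compatible with resisting every attack whose cost is $O(\log t)$ uniformly in time.
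- Section 6 turns any learner for a general environment into one that withstands every sublinear adversary.

### 1.2 Related Works

The imitation attack appears in Jun et al. (2018) and Liu and Shroff (2019). For a fixed horizon, and a budget that may be spent at once, it yields the impossibility results of Bogunovic et al. (2021) and He et al. (2022, Theorem 4.12). These remain valid, since their adversary changes with the horizon. In that model, Wang et al. (2024) obtain regret $O((K/\Delta)\log T+KC)$ for a known budget $C$ and $\tilde O(\sqrt{KT}+KC^2)$ for an unknown one. Kang et al. (2023) and Di and Gu (2026) treat structured problems. The best earlier guarantee I know of that covers all sublinear budgets is the ratio $1-\varepsilon$ of Zuo (2024).

Stronger guarantees are known against a weak adversary, who moves before seeing the arm (Lykouris et al., 2018; Gupta et al., 2019; Jin and Zhou, 2026). Niss and Tewari (2020) limit, at all times, the corrupted fraction of each arm's pulls. That excludes the imitation attack. Here the adversary may corrupt every pull of a rarely played arm.

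Several tools are borrowed. Randomly shifted schedules are standard in online search (Kao et al., 1996), and products of iterated logarithms arise in unbounded search (Bentley and Yao, 1976). Section 5 uses successive elimination (Even-Dar et al., 2006) with the widened intervals of Lykouris et al. (2018). The lower bounds use an unlucky start, in the spirit of Lai and Robbins (1985). Section 6 cycles through a list in which every candidate recurs, as do Ryabko and Hutter (2008).

## 2 PRELIMINARIES

An instance consists of $K\ge2$ reward distributions on $[0,1]$. Arm $a$ has mean $\mu_a$ and gap $\Delta_a=\max_b\mu_b-\mu_a$. Let $\Delta$ be the smallest positive gap. Instances without one have no regret and are ignored.

In round $t$ the learner picks $a_t$, and a reward $r_t^0$ is drawn. The adversary picks $\alpha_t$, and the learner sees $r_t=r_t^0-\alpha_t$. The adversary knows the instance and everything that has happened, including $a_t$, $r_t^0$ and all coins the learner has tossed. Write

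$$C(t)=\sum_{s\le t}|\alpha_s|,\qquad \mathtt{REG}(T)=\sum_{t\le T}\Delta_{a_t}.$$

An adversary is **sublinear** if $C(t)/t\to0$ almost surely. It **has budget $c$**, for a nondecreasing function $c$, if there is a deterministic $t_0$ such that always $C(t)\le c(t)$ for $t\ge t_0$. Asymptotic statements fix the instance and the adversary. Their constants and thresholds may depend on both.

### 2.1 A Slow Clock

For $1\le x\le e$, let $\lambda(x)=1$ and $A(x)=\ln x$. For $x>e$, let

$$\lambda(x)=\ln x\cdot\lambda(\ln x),\qquad A(x)=1+A(\ln x).$$

Thus $\lambda(x)$ is the product of those iterated logarithms of $x$ that exceed 1, and $A$ is a continuous version of $\log^*$.

**Lemma 1.** *The map $A$ is an increasing bijection from $[1,\infty)$ to $[0,\infty)$, with*

$$A(e^x)=A(x)+1,\qquad A(y)-A(x)=\int_x^y\frac{du}{u\lambda(u)}.$$

*The function $\lambda$ is nondecreasing, and $\lambda(x)\le(\ln x)^2$ for $x\ge e$. Moreover, $\lambda(bx)/\lambda(x)\to1$ for each $b>0$, and $\sum_{t\le T}1/\lambda(t)\sim T/\lambda(T)$.*

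Full proofs of all results are in the Supplementary Materials.

## 3 DEFENSE WITH EXPLORATION BURSTS

The smoothed myopic response of Zuo (2024) explores with probability about $\varepsilon$, independently in each round. Letting this probability vanish does not work, because the exploration rounds then have density zero and can all be corrupted. The next learner gathers its exploration into bursts, each proportional in length to the time elapsed.

> **Algorithm 1: Burst Response.** Input: $\varepsilon\in(0,1]$.
>
> 1. Draw $U$ uniformly from $[0,1)$. Set $x_0=e^U$ and $x_{k+1}=e^{x_k}$, so that $A(x_k)=k+U$.
> 2. At round $\lceil x_k\rceil$, start burst $k$ and abandon any unfinished burst. Pull each arm $n_k=\lceil\varepsilon x_k/K\rceil$ times.
> 3. Until the next burst, play the arm with the best observed average in burst $k$. Before the first burst, play arm 1.

**Theorem 1.** *On every instance, Algorithm 1 satisfies the following.*

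*(a) Against any adversary with a budget $c(t)=o(t)$, for all large $T$,*

$$\Pr[\Delta_{a_T}>0]\le\frac{\varepsilon}{\lambda(T)},\qquad \mathbb E\,\mathtt{REG}(T)\le\frac{\varepsilon T}{\lambda(T)}.$$

*(b) Against any sublinear adversary, $\mathbb E\,\mathtt{REG}(T)=o(T)$.*

*(c) With the sparser schedule $A(x_k)=(k+U)^2$, against any sublinear adversary, $\Pr[\mathtt{REG}(T)\le\ln T]\to1$.*

*Proof Sketch.* A late burst is too long for the adversary to distort. A burst at time $x$ therefore errs with probability $e^{-\Omega(x)}$, and its verdict can be used until time $e^x$. The random shift makes any given round unlikely to lie in a burst.

**Remark 1.** The adversary may know $U$. The randomness only spreads the cost of exploration over horizons. The threshold on $T$ in (a) must depend on the budget, by the fixed-horizon impossibility results. In this analysis it is at least exponential in the time at which $c(t)/t$ becomes small.

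## 4 LOWER BOUNDS ON REGRET

All lower bounds on regret use two instances. In both, arms $2,\dots,K$ always pay $1/4$. In $\nu^0$, arm 1 always pays 0. In $\nu^1$, it pays a Bernoulli$(1/2)$ reward.

The **erasing attack with budget $c$** acts on $\nu^1$. When arm 1 pays 1 in round $t$ and $C(t-1)+1\le c(t)$, it changes the reward to 0.

Let $N(t)$ count the pulls of arm 1 in the first $t$ rounds of an unattacked run on $\nu^0$. Let $n(t)=\mathbb EN(t)$, which is four times the expected regret of that run. For a sequence $g$, set $g(0)=0$ and $dg(t)=g(t)-g(t-1)$.

**Lemma 2.** *Let $m\ge1$ be an integer with $m+c(T)\le T/2$. Under the erasing attack with budget $c$, every learner has*

$$\mathbb E\,\mathtt{REG}(T)\ge\frac T8\,2^{-m}\Big(1-\sum_{t\le T}\frac{dn(t)}{m+c(t)}\Big).$$

**Theorem 2.** *Suppose a learner has expected regret $o(T/\lambda(T))$ on $\nu^0$ without attack. Then there is a budget $c(t)=o(t)$ whose erasing attack forces, for every $j\ge1$ and all large $T$,*

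$$\mathbb E\,\mathtt{REG}(T)\ge T/\ln^{(j)}T.$$

*Proof Sketch.* Such a learner is unlikely to outspend the adversary at any time between $\ln^{(j+2)}T$ and $T$. Bad luck in the first $\ln^{(j+1)}T$ pulls creates a false impression of arm 1, and the adversary maintains it.

So every positive multiple of $T/\lambda(T)$ is attainable against all sublinear budgets, and nothing of smaller order is. The form of the guarantee is also forced.

**Proposition 1.** *No learner has, on every instance, either of the following guarantees:*

*(a) $\mathtt{REG}(T)=o(T)$ almost surely against every sublinear adversary;*

*(b) $\mathbb E\,\mathtt{REG}(T)=o(T)$ against every adversary with $\mathbb EC(t)=o(t)$.*

*Further, no deterministic learner has $\mathbb E\,\mathtt{REG}(T)=o(T)$ on every instance against every sublinear budget.*

**Remark 2.** Proposition 1 of Zuo (2024) says that some sublinear attack keeps the limit inferior of the competitive ratio below 1. Part (a) confirms this along sample paths. Theorem 1 shows that it does not extend to the expected reward, or to the reward in probability, when the cost is sublinear along the run.

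## 5 DEFENSES AGAINST A KNOWN GROWTH RATE

Call $g:\{1,2,\dots\}\to[1,\infty)$ **regular** if $g$ is nondecreasing and $g(t)/t$ is nonincreasing with limit 0. In this section the learner is given a regular budget $c$ and a regular regret target $R$.

### 5.1 Audits

Define

$$\beta(n,s)=\sqrt{\frac{s+\ln(4Kn^2)}{2n}},\qquad w(n,s)=2\beta(n,s)+\frac sn.$$

> **Algorithm 2: Audit.** Input: a level $s_a\ge1$ for each arm $a$.
>
> 1. Discard all earlier data and make every arm active.
> 2. In sweep $n=1,2,\dots$, pull each active arm once and update its observed average $\hat\mu_a$.
> 3. After the sweep, drop each arm with $\hat\mu_a<\max_{b\text{ active}}\hat\mu_b-w(n,s_a)$.

For the analysis, give each possible starting round its own infinite list of independent pre-attack rewards for each arm. An audit is **$s$-accurate** if, for all $a$ and $n$, the first $n$ entries in its list for arm $a$ have average within $\beta(n,s)$ of $\mu_a$.

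**Lemma 3.** *An audit is $s$-accurate with probability at least $1-e^{-s}$. There is also a constant $D$, depending only on the instance, with the following property. Let $1\le s\le\bar s$, and suppose that*

- *the audit is $s$-accurate, and the adversary spends at most $s$ in its first $D\bar s$ rounds;*
- *some optimal arm has level at least $s$, and every suboptimal arm has level at most $\bar s$.*

*Then some optimal arm is always active, and after the first $D\bar s$ rounds only optimal arms are active.*

**Remark 3.** A learner that knows $T$ can run one audit with all levels $\ln T$. Against any fixed sublinear budget, its expected regret is at most $D\ln T+1$ for large $T$. By Theorem 2, not knowing the horizon raises the regret from logarithmic to nearly linear.

### 5.2 Optimal Regret

For large $T$, set

$$\ell(T)=\ln\frac{T}{R(T)},\qquad S(T)=\sum_{t\le T}\frac{dR(t)}{c(t)+\ell(T)}.$$

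**Theorem 3.** *Some learner has $\mathbb E\,\mathtt{REG}(T)=O(R(T))$, on every instance and against every adversary with budget $c$, if and only if $\liminf S(T)>0$. If $\liminf S(T)<\infty$, no learner has this guarantee with $o(R(T))$.*

*Proof Sketch.* An audit that outlasts the budget at time $t$ costs about $c(t)$. The learner can afford to start one with probability about $dR(t)/c(t)$. The condition on $S$ ensures that the latest audit is always large enough to be trusted. Lemma 2 gives the converse.

**Corollary 1.** *The optimal order of expected regret is as follows.*

| Budget $c(t)$ | Optimal regret |
|---|---|
| $O(\ln t)$ | $\ln T$ |
| $(\ln t)^p$, $p>1$ | $(\ln T)^p/\ln\ln T$ |
| $t^b$, $0<b<1$ | $T^b/\lambda(T)$ |

In the last two rows the regret is of smaller order than the budget. For a budget $C$ that can be spent at once, regret $\Omega(KC)$ is unavoidable (Wang et al., 2024).

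### 5.3 The Cost of Hijacking the Best Learner

Zuo (2024) studied the attack cost of three particular algorithms. The next theorem determines how large the cost can be made, given the learner's regret without attack.

**Theorem 4.** *Let $c$ and $R$ be regular, with $R(t)\ge\ln t$.*

*(a) Suppose $\sum_t dR(t)/c(t)<\infty$, and a learner has unattacked expected regret $O(R(T))$ on every instance. Then, for any instance and any target arm of positive mean, some attack almost surely has $C(t)=o(c(t))$ and makes the learner pull the target $T-o(T)$ times.*

*(b) Suppose $\sum_t dR(t)/c(t)=\infty$. Then some learner has unattacked expected regret $O(R(T))$ on every instance, and has the following property against any adversary. Almost surely, if $C(t)\le c(t)$ for all large $t$, then $\mathtt{REG}(T)$ is both $o(T)$ and $O((c(T)+R(T))\ln T)$.*

*Proof Sketch.* Part (a) is the imitation attack. In (b), the learner runs cheap audits regularly and expensive ones rarely. An arm that survived the previous audit can only be dropped at the expensive level. So an optimal arm that survives one late audit is protected from then on.

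Take $R(t)=1+\ln t$. Every learner with logarithmic regret can be hijacked at cost $\ln t\,(\ln\ln t)^{1+\delta}$, for any $\delta>0$. Yet one such learner keeps its regret polylogarithmic, almost surely, against every attack whose cost is eventually at most $\ln t\,\ln\ln t$.

## 6 DEFENSES IN GENERAL ENVIRONMENTS

Now let each action produce arbitrary feedback that includes a reward $r_t^0\in[0,1]$. Its law may depend on all earlier actions and true feedback. The adversary sees the feedback and may replace it by any other, with a reward $r_t\in[0,1]$. In this section $C(t)$ counts the replacements, and $\mathtt{REW}(T)=\sum_{t\le T}r_t^0$.

An algorithm $\mathcal B$ **learns** the environment, with value $V$, if two conditions hold.

- **(L1)** Under every policy, $\limsup\mathtt{REW}(T)/T\le V$ almost surely.
- **(L2)** For each $\eta>0$ there is an $L$ such that, after any history, a fresh copy of $\mathcal B$ earns at least $L(V-\eta)$ in conditional expectation over $L$ unattacked rounds.

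Suppose the law of the feedback depends only on the current action, as in structured bandits, or in contextual bandits with policies as actions. Then these conditions say just that $\mathcal B$ has sublinear expected regret. They also hold in finite communicating MDPs, where sublinear regret is attainable from every initial state (Jaksch et al., 2010).

**Theorem 5.** *For every algorithm $\mathcal B$ there is a learner with the following property. In every environment that $\mathcal B$ learns, and against every sublinear adversary, $\mathtt{REW}(T)/T\to V$ in probability and in expectation.*

A **block** of length $L$ is a fresh copy of $\mathcal B$ run for $L$ rounds. Short blocks learn too little, while long blocks are cheap to spoil. The learner knows neither the convergence rate of $\mathcal B$ nor the rate of corruption.

> **Algorithm 3: Black-Box Defense.** Draw $U$ uniformly from $[0,1)$. Set $\hat V=0$, and $\tau_k=\lceil\exp((k+U)^3)\rceil$ for $k\ge1$.
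>
> **Calibration $k$** occupies rounds $(\tau_k,(k+1)^k\tau_k]$. For $L=1,\dots,k$, fill the period $((k+1)^{L-1}\tau_k,(k+1)^L\tau_k]$ with blocks of length $L$. Then set $\hat V$ to the largest of the $k$ observed period averages.
>
> **All other rounds** are shared among tracks $i=1,2,\dots$. Track $i$ has a pointer, initially at the start of the list $1;\,1,2;\,1,2,3;\dots$. Its deficit $G_i$ is the sum of $\hat V-r_t$ over its rounds, using the value of $\hat V$ in each round. Repeat:
>
> 1. Choose $i$ minimizing $2^i(1+G_i^+)$, where $G^+=\max(G,0)$. Run a block of the length its pointer shows.
> 2. Let the block end in round $t$. If track $i$ has accrued a deficit above $4^{-i}t$ since its pointer last moved, advance the pointer.
>
> A block is cut short when a period ends or a calibration begins.

*Proof Sketch.* Calibration periods are too long to distort, so $\hat V\to V$. Moving a pointer off a good length requires linear corruption, so each pointer eventually stops. The selection rule then bounds the total deficit by about $2^{-i}T$ for every $i$.

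## 7 CONCLUSION

A strong adversary whose cost is sublinear along the run cannot prevent no-regret learning. For finitely many arms, the price of resisting all sublinear budgets is $T/\lambda(T)$. When the growth of the budget is known, two explicit sums determine the attainable regret and the cost of hijacking. The results are asymptotic for a fixed instance, and Theorem 5 gives no rate. Sharp finite-time bounds, and rates for specific structured problems, remain open.

# Supplementary Materials

## A PROOFS: EXPLORATION BURSTS

*Proof of Lemma 1.* Both functions are continuous, and smooth away from $e,e^e,\dots$. Induction gives $A'(x)=1/(x\lambda(x))$. Together with the recursion, this proves the claims about $A$.

Let $\theta(x)=x\lambda'(x)/\lambda(x)$. Then $\theta=0$ on $(1,e)$, and $\theta(x)=(1+\theta(\ln x))/\ln x$ for $x>e$. So $0\le\theta\le1$ on $(1,e^e)$, and by induction $0\le\theta(x)\le2/\ln x<1$ beyond.

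Since $0\le\theta\le1$, the function $\lambda$ is nondecreasing and $\lambda(x)\le x$. Hence $\lambda(x)\le(\ln x)^2$ for $x\ge e$. Since $\theta\to0$, we have $\lambda(bx)/\lambda(x)\to1$. The last claim follows from $(x/\lambda)'=(1-\theta)/\lambda$. ∎

*Proof of Theorem 1.* Both schedules satisfy $x_{k+1}\ge e^{x_k}$ and $x_k\ge k+1$. Burst $k$ ends by round $(1+\varepsilon)x_k+K$. If $x_k\ge K$, this is at most $3x_k<x_{k+1}$, so the burst is completed.

Call a completed burst *good* if every arm's pre-attack average differs from its mean by less than $\Delta/4$. Put $\gamma=\varepsilon\Delta^2/(8K)$. By Hoeffding's inequality, given $U$, burst $k$ fails to be good with probability at most $2Ke^{-\gamma x_k}$. Suppose it is good and

$$C(3x_k)\le\varepsilon\Delta x_k/(2K).\tag{1}$$

The right side is at most $\Delta n_k/2$, so the attack changes the difference of two averages by at most $\Delta/2$. The burst therefore selects an optimal arm.

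(a) Fix a large $t$, and let $k$ be the last index with $x_k\le t$. Then $x_k>\ln t$. So $x_k\ge K$ and (1) holds, whatever the value of $U$.

If round $t$ lies in the burst, then $x_k\in[u,t]$, where $u=(t-K)/(1+\varepsilon)$. The probability that some $x_k$ lies in this interval is at most

$$A(t)-A(u)\le\frac{\ln(t/u)}{\lambda(u)}=\frac{\ln(1+\varepsilon)+o(1)}{\lambda(t)}.\tag{2}$$

Otherwise $a_t$ is suboptimal only if the burst was not good. This has probability at most $2Kt^{-\gamma}=o(1/\lambda(t))$. Hence $\Pr[\Delta_{a_t}>0]\le(\ln(1+\varepsilon)+o(1))/\lambda(t)$. Both claims follow from $\ln(1+\varepsilon)<\varepsilon$ and Lemma 1.

(b) Almost surely, (1) holds for all large $k$. By Borel–Cantelli, all but finitely many bursts are good. Thus $\mathtt{REG}(T)\le Z+B(T)$, where $Z$ is almost surely finite and $B(T)$ counts burst rounds up to $T$. By (2), $\mathbb EB(T)=o(T)$. By dominated convergence, $\mathbb E\min(Z,T)=o(T)$.

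(c) Again $\mathtt{REG}(T)\le Z+B(T)$. The probability that some $x_k$ lies in $[\ln\ln T,T]$ is at most $\sqrt{A(T)}-\sqrt{A(T)-2}$, which tends to 0. Otherwise $B(T)\le\ln\ln T\,(\ln\ln T+K)=o(\ln T)$. ∎

## B PROOFS: LOWER BOUNDS

*Proof of Lemma 2.* Use the same coins for the unattacked run on $\nu^0$ and the attacked run on $\nu^1$. Let $E_0$ be the event that $N(t)\le m+c(t)$ for all $t\le T$. Since $c$ is nondecreasing, in the first run we have, for $t\le T$,

$$\frac{N(t)}{m+c(t)}\le\sum_{s\le T}\frac{\mathbf 1[a_s=1]}{m+c(s)}.$$

Markov's inequality gives $\Pr[E_0]\ge1-\sum_{t\le T}dn(t)/(m+c(t))$.

Let $E_1$ be the event that the first $m$ entries in the list of pre-attack rewards of arm 1 in $\nu^1$ are 0. It has probability $2^{-m}$ and is independent of $E_0$.

On $E_0\cap E_1$ the two runs agree through round $T$. To see this, suppose they agree before round $t$ and arm 1 is pulled in round $t$. If $N(t)\le m$, it pays 0. Otherwise $C(t-1)+1\le N(t)-m\le c(t)$, so a reward of 1 is erased.

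On this event, at least $T/2$ pulls go to arms of gap $1/4$. ∎

*Proof of Theorem 2.* Let

$$\eta(t)=\frac1t+\sup_{s\ge t}\frac{n(s)\lambda(s)}s,\qquad c(t)=\max_{s\le t}s\sqrt{\eta(s)}.$$

The function $\eta$ decreases to 0, so $c$ is nondecreasing and $o(t)$.

Fix $j$ and let $m=\lceil\ln^{(j+1)}T\rceil$. Let $2^p$ be the largest power of two not exceeding $\sqrt m$. Rounds $t\le2^p$ contribute at most $m^{-1/2}$ to the sum in Lemma 2. For $i>p$, rounds in $(2^{i-1},2^i]$ contribute at most

$$\frac{n(2^i)}{c(2^{i-1})}\le\frac{2\sqrt{\eta(2^p)}}{\lambda(2^i)}\le3\sqrt{\eta(2^p)}\,\big(A(2^i)-A(2^{i-1})\big).$$

The last step uses $A(2^i)-A(2^{i-1})\ge\ln2/\lambda(2^i)$.

For large $T$, we have $2^p\ge\ln^{(j+2)}T$ and $2T\le e^T$. Hence $A(2T)-A(2^p)\le j+3$. The whole sum is therefore at most $m^{-1/2}+3(j+3)\sqrt{\eta(2^p)}$, which tends to 0. For large $T$, Lemma 2 gives

$$\mathbb E\,\mathtt{REG}(T)\ge\frac T{16}2^{-m}\ge\frac{T}{32(\ln^{(j)}T)^{\ln2}}\ge\frac T{\ln^{(j)}T}.\qquad∎$$

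*Proof of Proposition 1.* On $\nu^1$, erase every reward of arm 1. The learner then behaves as on $\nu^0$, so $C(t)\le N(t)$ and $\mathtt{REG}(T)=(T-N(T))/4$.

Guarantee (a), applied to $\nu^0$, gives $N(t)=o(t)$ almost surely. Guarantee (b) gives $n(t)=o(t)$. For a deterministic learner $N$ is deterministic, and $N(t)=o(t)$ is itself a budget. In each case the attack is admissible and the regret is linear. ∎

## C PROOFS: KNOWN GROWTH RATE

Summation by parts gives the following comparison. If $f\le g$, and the weights $v_t$ are nonnegative and nonincreasing, then

$$\sum_{t\le T}v_t\,df(t)\le\sum_{t\le T}v_t\,dg(t).\tag{3}$$

Both learners below use a random clock. Let $h=c+R$, which is regular, so $h(2t)\le2h(t)$. Given $M\ge1$ and a uniform $U\in[0,1)$, set

$$\Lambda(t)=M\sum_{s\le t}\frac{dR(s)}{h(s)}.$$

Call round $t$ a **tick** if $\lfloor\Lambda(t)+U\rfloor>\lfloor\Lambda(t-1)+U\rfloor$. This has probability at most $M\,dR(t)/h(t)$, so

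$$\mathbb E\sum_{\text{ticks }\tau\le T}h(\tau)\le MR(T).\tag{4}$$

*Proof of Lemma 3.* By Hoeffding's inequality, accuracy fails with probability at most $\sum_{a,n}2e^{-s}/(4Kn^2)\le e^{-s}$.

Choose $D_0$ so that $2w(\lceil D_0x\rceil,x)<\Delta$ for all $x\ge1$. Set $D=K(D_0+1)$ and $n^*=\lceil D_0\bar s\rceil$. The first $n^*$ sweeps take at most $D\bar s$ rounds.

After each sweep $n\le n^*$, the observed difference between two active arms is within $w(n,s)$ of the true difference. Since $w$ increases in its second argument, the optimal arm of level at least $s$ survives these sweeps. After sweep $n^*$, any active suboptimal arm trails it by at least $\Delta-w(n^*,\bar s)>w(n^*,\bar s)$, and is dropped. The empirical leader is never dropped, so the active set stays nonempty. ∎

### C.1 Optimal Regret

*Proof of Theorem 3.* **Necessity.** Suppose a learner has the $O(R)$ guarantee. Take any $B>\limsup n(t)/R(t)$, so that $n(t)\le n_0+BR(t)$ for some constant $n_0$. Let $m=\lceil\ell(T)\rceil$, which tends to infinity and is at most $1+\ln T$. Lemma 2 and (3) give

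$$O(R(T))\ge\frac T8\,2^{-m}\Big(1-\frac{n_0}m-BS(T)\Big).$$

Now $T2^{-m}/R(T)\ge\frac12(T/R(T))^{1-\ln2}\to\infty$. Hence $\liminf S(T)\ge1/B$. If the guarantee holds with $o(R)$, then $B$ can be arbitrarily small, and $S(T)\to\infty$.

**Sufficiency.** Choose $\kappa\in(0,1]$ with $S(t)\ge\kappa$ for all large $t$, and let $M=4/\kappa$. The learner starts a new audit at round 1 and at every tick. An audit starting at $\tau$ has all levels equal to $Mh(\tau)$.

Fix a large $t$, and let $\tau\le t$ be the latest start. I claim that

$$h(\tau)\ge\kappa\ell(t)/2.\tag{5}$$

Suppose not, so that $R(\tau)<\kappa\ell(t)/2$. There is no tick in $(\tau,t]$, so $\sum_{\tau<u\le t}dR(u)/h(u)<1/M$. For $u\in(\tau,t]$, this gives $R(u)-R(\tau)\le h(u)/M\le h(u)/2$. Therefore

$$h(u)\le2(c(u)+R(\tau))\le2(c(u)+\ell(t)).$$

It follows that

$$S(t)\le\frac{R(\tau)}{\ell(t)}+2\sum_{\tau<u\le t}\frac{dR(u)}{h(u)}<\frac\kappa2+\frac2M=\kappa,$$

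a contradiction. This proves (5).

By (5), $\tau\to\infty$ as $t\to\infty$, uniformly in $U$. Put $s=Mh(\tau)$. For large $t$, we have $\tau+Ds\le2\tau$ and $C(2\tau)\le2c(\tau)\le s$. Apply Lemma 3 with $\bar s=s$. Round $t$ can be suboptimal only if it is among the first $Ds$ rounds of its audit, or if that audit is not $s$-accurate.

By (4), the expected number of rounds of the first kind up to $T$ is $O(R(T))$. By (5), the second event has probability at most $e^{-2\ell(t)}=\rho(t)^2$, where $\rho(t)=R(t)/t$.

For $2\le t\le T$, we have $\rho(t)=dR(t)+(t-1)(\rho(t-1)-\rho(t))$. Multiplying by $\rho(t)$ gives

$$\rho(t)^2\le\rho(1)\,dR(t)+R(T)\big(\rho(t-1)-\rho(t)\big).$$

These terms sum to at most $2\rho(1)R(T)$. ∎

*Proof of Corollary 1.* Let $R$ be the function in the table. Make $c$ and $R$ constant on an initial segment if needed for regularity. In every row $\ell(T)=\Theta(\ln T)$, and by Theorem 3 it suffices to show $S(T)=\Theta(1)$.

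In the first row, $R(T)/(c(T)+\ell(T))\le S(T)\le R(T)/\ell(T)$.

In the other rows, define $t_*$ by $c(t_*)=\ell(T)$. Since $R=o(c)$, rounds up to $t_*$ contribute $o(1)$. The remaining rounds contribute $\Theta\big(\int_{t_*}^TR'(x)/c(x)\,dx\big)$.

In the second row, $R'/c\sim p/(x\ln x\ln\ln x)$ and $\ln t_*=\ell(T)^{1/p}$. The integral tends to $p\ln p$.

In the third row, $R'/c\sim b/(x\lambda(x))$. With $y=\ln T$, we have $y\le t_*\le y^{1/b}$ for large $T$. Since $A(y^{1/b})-A(y)\le\ln y/(b\lambda(y))\to0$, we get $A(T)-A(t_*)\to1$. The integral tends to $b$. ∎

### C.2 The Cost of Hijacking

*Proof of Theorem 4.* (a) Replace every non-target reward by 0. The learner sees an unattacked instance whose unique optimal arm is the target. So the number $Q(t)$ of non-target pulls has $\mathbb EQ(t)=O(R(t))$.

By (3), $\sum_tdQ(t)/c(t)$ has finite expectation, and is thus almost surely finite. Also $c(t)\to\infty$, because $R(t)\to\infty$ and $\sum dR/c<\infty$. Kronecker's lemma gives $Q(t)=o(c(t))$ almost surely. Finally, $C(t)\le Q(t)$ and $c(t)=o(t)$.

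(b) Use the clock with $M=1$. If $\Lambda$ were bounded, Kronecker's lemma would give $R/h\to0$, and then $\sum dR/c$ would converge. So there are infinitely many ticks.

**The learner.** Start a new audit at round 1, at every tick, and at the rounds $t_j=2^{2^j}$ for $j\ge0$. An audit starting at $\tau$ uses two levels,

$$\mathrm{lo}(\tau)=1+2\ln\tau\ \le\ \mathrm{hi}(\tau)=3h(\tau).$$

At round 1 and at ticks, every arm gets the high level. At other starts, the arms left active by the previous audit get the high level, and the rest get the low level.

Call an audit *sound* if it is $\mathrm{lo}(\tau)$-accurate. It is then also $\mathrm{hi}(\tau)$-accurate. It is unsound with probability at most $\tau^{-2}$, and it lasts at most $\tau^2$ rounds.

**Without attack.** Unsoundness contributes at most 1 per audit to the expected regret. Apply Lemma 3 with $s=\mathrm{lo}(\tau)$. A sound audit drops all suboptimal arms within $D\,\mathrm{hi}(\tau)$ rounds. It does so within $D\,\mathrm{lo}(\tau)$ rounds if they all have the low level. By (4), audits started at ticks contribute $O(R(T))$.

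Consider a start $t_j$ that is not a tick, with $j$ large. The previous audit began at some $\tau'\ge\sqrt{t_j}$, so it is unsound with probability at most $1/t_j$. A tick falls in $(t_j/2,t_j)$ with probability at most $(R(t_j)-R(t_j/2))/h(t_j/2)$.

If neither happens, the previous audit was sound and ran for at least $t_j/2\ge D\,\mathrm{hi}(\tau')$ rounds. All suboptimal arms then get the low level. The audit at $t_j$ therefore contributes at most

$$1+D\,\mathrm{lo}(t_j)+3Dh(t_j)/t_j+6D\big(R(t_j)-R(t_j/2)\big).$$

Summing over $t_j\le T$ gives $O(\ln T+R(T))=O(R(T))$.

**Under attack.** By Borel–Cantelli, all but finitely many audits are sound. Suppose $C(t)\le c(t)$ for all large $t$. For large $\tau$, we have $\tau+D\,\mathrm{hi}(\tau)\le2\tau$ and $C(2\tau)\le\mathrm{hi}(\tau)$.

So Lemma 3, with $s=\bar s=\mathrm{hi}(\tau)$, applies to every late audit in which an optimal arm has the high level. This includes the audit at any late tick. Such an audit leaves an optimal arm active, and that arm gets the high level in the next audit. By induction, every later audit has regret at most $3Dh(\tau)$.

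Since $\Lambda(2t)-\Lambda(t)\le(R(2t)-R(t))/R(t)\le1$, each interval $(t,2t]$ contains at most one tick. It also contains at most one $t_j$. Hence

$$\mathtt{REG}(T)=O\Big(\sum_{i\le\lceil\log_2T\rceil}h(2^i)\Big),$$

which is both $o(T)$ and $O(h(T)\ln T)$. ∎

## D PROOFS: GENERAL ENVIRONMENTS

The calibrations are disjoint, because $\ln2+k\ln(k+1)<3k^2$. Given $U$, the times at which blocks can be cut are fixed. There are $O(\ln t)$ of them up to round $t$.

**Lemma 4.** *Take $\eta$ and $L$ as in (L2), and a sublinear adversary. Consider a family of blocks of intended length $L$, where membership is decided before a block starts. Almost surely there is a nondecreasing $\xi(t)=o(t)$ with the following property. Any consecutive members that end by round $t$, and contain $n$ rounds in total, have observed reward at least $n(V-\eta)-\xi(t)$.*

*Proof.* For each uncut member, let $X$ be its observed reward, plus $L$ if any of its feedback was replaced. Couple the block with an unattacked run that agrees with it up to the first replacement. Then $X$ is at least the reward of that run. By (L2), the conditional mean of $X$ at the start of the block is at least $L(V-\eta)$.

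Subtracting the conditional means and summing gives a martingale $W_b$ with increments bounded by $2L$. By the martingale strong law, $\max_{b\le t}|W_b|=o(t)$ almost surely. Take

$$\xi(t)=2\max_{b\le t}|W_b|+L\,C(t)+O(L\ln t),$$

where the last term covers the cut blocks. ∎

*Proof of Theorem 5.* Steps 1 to 3 hold almost surely.

**Step 1: $\hat V\to V$.** A period of calibration $k$ has the form $(u,(k+1)u]$. Its observed reward is at most $\mathtt{REW}((k+1)u)+C((k+1)u)$. The learner and the adversary together form a policy, so by (L1) this is at most $(V+o(1))(k+1)u$. Dividing by $ku$ gives $\limsup\hat V\le V$.

Conversely, fix $\eta$ and the corresponding $L$. Apply Lemma 4 to the calibration blocks of length $L$. The average of period $L$ is at least $V-\eta-o(1)$ as $k\to\infty$. Thus $\hat V\to V$. Writing $\hat V(s)$ for the value in round $s$, we obtain

$$H(t):=\sum_{s\le t}|\hat V(s)-V|=o(t).$$

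**Step 2: each pointer stops.** Fix $i$, let $\eta=4^{-i}/2$, and take the corresponding $L$. Apply Lemma 4 to the blocks of length $L$ on track $i$. While the pointer shows $L$, the deficit accrued since its last move is, at the end of a block in round $t$, at most $\eta t+\xi(t)+H(t)$. For large $t$ this is below $4^{-i}t$.

So the pointer cannot leave $L$ at a late time. Since $L$ recurs in the list, the pointer moves only finitely often. After its last move the blocks have fixed length and the threshold is never exceeded. Therefore

$$\max_{t\le T}G_i^+(t)\le4^{-i}T+O(1).$$

**Step 3: the total deficit is at most $o(T)$.** Fix $i$. Whenever a track $j$ starts a block by round $T$, the selection rule gives

$$2^j(1+G_j^+)\le2^i(1+G_i^+)\le2^{-i}T+O(1).$$

So only $O(\ln T)$ tracks are used, and their deficits at the starts of their last blocks sum to at most $2^{-i}T+O(1)$. The $n$-th entry of the list is at most $\sqrt{2n}$, so each last block adds at most $\sqrt{2T}$. Hence $\sum_jG_j(T)\le2^{-i}T+o(T)$. Since $i$ is arbitrary, $\limsup\sum_jG_j(T)/T\le0$.

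**Step 4: calibration is usually negligible.** Call $T$ *exposed* if $\tau_k<T\le(k+1)^{k+1}\tau_k$ for some $k$. Put $y=(\ln T)^{1/3}$. Exposure implies

$$0<y^3-(k+U)^3\le(k+1)\ln(k+1)+\ln2,$$

and therefore

$$0<y-(k+U)\le\frac{(y+1)\ln(y+1)+1}{y^2}.$$

The right side bounds the probability of exposure, and tends to 0.

If $T$ is not exposed, let $k$ be the last index with $\tau_k<T$. The number $J(T)$ of calibration rounds up to $T$ is then at most $(k+1)^k\tau_k<T/(k+1)$. This $k$ tends to infinity with $T$, uniformly in $U$. So $J(T)/T\to0$ in probability.

**Conclusion.** Since $V\le1$,

$$VT-\mathtt{REW}(T)\le J(T)+\sum_jG_j(T)+H(T)+C(T).$$

By Steps 1 to 4, the positive part of the left side is $o(T)$ in probability. With (L1), this gives $\mathtt{REW}(T)/T\to V$ in probability. The ratio is bounded, so it also converges in expectation. ∎
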